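\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,bm}
\usepackage[title]{appendix}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{de}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\h}{\bm{h}}
\newcommand{\bu}{\bm{u}}
\newcommand{\sort}{\mathrm{sort}}
\newcommand{\tp}{\mathrm{top}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\prf}{\par\noindent{\bf Proof. }}
\newcommand{\eop}{\hfill$\square$\par\medskip}

\title{On the Depth of Transformers for Sorting and Order Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One hardmax attention head computes the maximum of $T$ numbers. We determine how many Transformer blocks are needed for the other order statistics and for sorting. Suppose that the number of heads, the head size and the feedforward width are at most $w$, where $\log T\le w\le T$. Then sorting $T$ real numbers takes $\Theta(\log T/\log w)$ blocks, and the median takes $\Theta(1+\log(\log T/\log w))$ blocks. For the $\kappa$-th largest input we find the optimal depth, up to absolute constants, for every $\kappa$ and every accuracy. The lower bounds are unconditional. They allow bidirectional attention, arbitrary real weights and positional embeddings, and any embedding dimension, and they rule out error $T^{-300L}$ with $L$ blocks. The main tool is a switching lemma for hardmax attention: all attention patterns of a layer can be made constant on a polynomially smaller cube, at whose center most inputs are still tied in large groups.
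\end{abstract}

\section{Introduction}

Gu, Yang and Zhou~\cite{GYZ} explain the expressive power of Transformers~\cite{Vas} through the fact that self-attention takes maxima. They represent a maxout layer of rank at most the sequence length $T$ by three hardmax blocks. From this they obtain exact representations of all continuous piecewise linear (CPWL) functions on compact sets, and lower bounds on the number of linear regions. In their construction the number of heads grows at least linearly with $T$. They close by asking whether Transformers can be more expressive than feedforward networks.

For the maximum itself, attention has an advantage. One head suffices, whereas a ReLU network with $O(T)$ neurons per layer needs depth $\Omega(\log\log T)$~\cite{Saf}. We ask whether this advantage extends to the next most basic CPWL functions, the median and the sorting map. There are reasons to expect that it does. A head scores all $T^2$ pairs of tokens, and it can produce $T^T$ attention patterns, more than the $T!$ linear regions of the sorting map. Sorting also has constant-depth threshold circuits and a constant-depth program in the RASP abstraction of Transformers~\cite{WGY}.

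We show that it does not. A hardmax Transformer of width $w\ge\log T$ needs as many blocks for these two problems, up to a constant factor, as a parallel algorithm with $wT$ comparisons per round needs rounds. The results are the following.

\begin{itemize}
\item Sorting takes $\Theta(\log T/\log w)$ blocks (Theorem~\ref{thm:sort}). The same bound holds for the single number $\sum_{i<j}|x_i-x_j|$, which is computed by a ReLU network with one hidden layer. Thus simulating shallow networks with a bounded number of blocks, as in~\cite{GYZ}, requires polynomial width even for a convex symmetric target with no free parameters.

\item Computing the $\kappa$-th largest input within error $\epsilon$ takes
\[
\Theta\Bigl(1+\min\Bigl\{\log\frac{2\log T}{\log(wT/\kappa)},\ \frac{\log(1/\epsilon)}{\log T}\Bigr\}\Bigr)
\]
blocks for $\kappa\le(T+1)/2$ (Theorem~\ref{thm:select}). At polylogarithmic width, the exact maximum, median and sorting map therefore have depths $1$, $\Theta(\log\log T)$ and $\Theta(\log T/\log\log T)$.

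\item Both lower bounds follow from a switching lemma for hardmax attention on real inputs (Theorem~\ref{thm:switch}). It implies that every sufficiently shallow Transformer is affine on a cube of radius $T^{-O(L)}$ centered at an input with two equal entries. This restricts where linear regions can lie, however many there are.
\end{itemize}

\subsection{Related Works}

\paragraph{Order statistics and feedforward neural networks.}
Safran~\cite{Saf} proved that a ReLU network of depth $D\ge3$ computing the maximum needs width $\Omega(T^{1+1/(2^{D-2}-1)})$. Dutta, Safran and Valiant~\cite{DSV} transferred this bound to the median, and showed that constant depth and linear width suffice for small average error. We follow Safran's plan of making one layer at a time affine on a smaller domain. His use of Tur\'an's theorem charges one pair of inputs to each neuron, and cannot be applied to a head that takes a maximum over all tokens.

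\paragraph{Limitations of Transformers.}
Communication arguments give lower bounds for one layer~\cite{SHT1} and for several causally masked layers~\cite{CPW}. The logarithmic depth bounds of~\cite{SHT2} assume a conjecture on parallel computation. Restriction arguments apply to unique hard attention on strings~\cite{Hahn,HAF}, but hardmax averages over ties and can count. For general bidirectional Transformers on a fixed alphabet, strong lower bounds would imply new circuit lower bounds~\cite{CPW}. With real arithmetic, there are bounds on VC dimension~\cite{YSL,Doo} and on the number of regions~\cite{SL}. Dooley et al.~\cite{Doo} obtain inexpressibility results by counting functions and for the extraction of very remote bits. Our targets are Lipschitz and have only $O(T^2)$ pieces on every line. To our knowledge, no superconstant depth bound was known for any of them in the model of~\cite{GYZ}.

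\paragraph{Parallel comparisons and proof techniques.}
In Valiant's model~\cite{Val} with $wT$ comparisons per round, sorting takes $\Theta(\log T/\log w)$ rounds~\cite{AAV}, and the median takes $\Theta(1+\log(\log T/\log w))$ rounds~\cite{AKSS,AP}. The use of expanders for selection comes from~\cite{AKSS}. These algorithms may do arbitrary computation between comparisons, so they do not directly give Transformers. Our switching lemma is modeled on H\aa stad's~\cite{Has}. Its proof adapts the coding lemma of Paturi, Pudl\'ak and Zane~\cite{PPZ}, the conversion of certificates into decision trees~\cite{BI}, and the second moment analysis of sparse subspace embeddings~\cite{NN}.

\subsection{Organization of This Paper}
Section~\ref{sec:pre} fixes the model. Section~\ref{sec:main} states the depth bounds, and Section~\ref{sec:switch} states the switching lemma. Section~\ref{sec:con} discusses what remains open. The appendices contain the proofs.

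\section{Preliminaries}\label{sec:pre}

\subsection{Notations}
\begin{itemize}
\item We write $[n]=\{1,\dots,n\}$, and $\log$ has base $2$. The standard basis vectors are $\bm e_i$, and $\bm1_S$ is the indicator vector of $S$.
\item For $\x\in\R^T$, $\sort(\x)$ is the nondecreasing rearrangement of $\x$, $\tp_\kappa(\x)$ is its $\kappa$-th largest entry, and $G(\x)=\sum_{i<j}|x_i-x_j|$.
\item The cube with center $\x$ and radius $\rho$ is $Q(\x,\rho)=\x+\rho[-1,1]^T$.
\item An unmarked norm is the Euclidean or spectral norm.
\item Throughout, $T$ exceeds a sufficiently large absolute constant, and $w$ is an integer with $\log T\le w\le T$. All implied constants are absolute. None has been optimized.
\end{itemize}

\subsection{Transformer Networks}
We use the architecture of~\cite{GYZ}, with one real number per input token.

\paragraph{Transformer Block.}
A block acts on a matrix $X$ whose columns are tokens in $\R^d$. It applies, in this order, the two layers
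\begin{align*}
X&\mapsto X+\sum_{h=1}^H W_O^hW_V^hX\,\sigma\bigl[(W_K^hX)^\top W_Q^hX\bigr],\\
X&\mapsto X+W_2\,\ReLU(W_1X+\bm b_1\bm1^\top)+\bm b_2\bm1^\top,
\end{align*}
where $W_K^h,W_Q^h,W_V^h\in\R^{k\times d}$ and $W_1\in\R^{r\times d}$. Unless stated otherwise, $\sigma$ is the hardmax, which replaces each column by the uniform distribution on its maximal entries. Replacing it by the softmax with scaling parameter $\lambda$ turns a network $\mathcal N_H$ into a network $\mathcal N_S^\lambda$.

\paragraph{Transformer Network.}
An input $\x\in[0,1]^T$ is embedded as the tokens $x_t\bm a+\bm p_t$, with arbitrary $\bm a,\bm p_t\in\R^d$. Up to $T$ constant auxiliary tokens may be appended. Then come $L\ge1$ blocks and a token-wise linear readout. Scalar outputs are read at the first token. All parameters are arbitrary reals and may depend on $T$.

The network has \emph{width} $w$ if $H,k,r\le w$. We put no bound on $d$. Its \emph{error} for $f$ is $\sup_{\x\in[0,1]^T}\|\mathcal N(\x)-f(\x)\|_\infty$. We write $\mathcal D(f,w,\epsilon)$ for the least number of blocks of a hardmax Transformer of width $w$ with error at most $\epsilon$.

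\section{The Depth of Sorting and Selection}\label{sec:main}

\begin{thm}[Sorting]\label{thm:sort}
Let $f=\sort$ or $f=G$.
\begin{itemize}
\item[(i)] If $121L\log w<\log T$, every hardmax Transformer with $L$ blocks and width $w$ has error greater than $T^{-300L}$ for $f$.
\item[(ii)] A hardmax Transformer with $O(\log T/\log w)$ blocks, width $w$ and $d=O(w)$ computes $f$ exactly on $[0,1]^T$.
\end{itemize}
Consequently, for $0\le\epsilon\le T^{-\log T/\log w}$,
\[
\mathcal D(f,w,\epsilon)=\Theta\Bigl(\frac{\log T}{\log w}\Bigr).
\]
\end{thm}

For every sufficiently large constant $L$, the least width for exact sorting with $L$ blocks is therefore $T^{\Theta(1/L)}$.

\paragraph{Proof Sketch.}
For (i), we start at an input with all entries equal. Each layer is made affine on a smaller cube, at the price of splitting every group of tied entries into $w^{O(1)}$ groups and discarding a few entries. If $L$ is small, a tie survives, and $f$ has a kink there.

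For (ii), let $P_u$ be the sum of the $u$ smallest entries of a list. A maximizer of $uy-P_u$ is the rank of $y$ in the list, up to ties. This is an attention score with query $(y,1)$ and key $(u,-P_u)$. Both ranks and prefix sums add up when lists are merged, so $w$ lists can be merged in $O(1)$ blocks.

\begin{thm}[Order Statistics]\label{thm:select}
Let $1\le\kappa\le(T+1)/2$ and $R=\log\frac{2\log T}{\log(wT/\kappa)}$.
\begin{itemize}
\item[(i)] If $16L+6\le R$, every hardmax Transformer with $L$ blocks and width $w$ has error greater than $T^{-300L}$ for $\tp_\kappa$.
\item[(ii)] At width $w$ and $d=O(w)$, $O(1+R)$ blocks suffice to compute $\tp_\kappa$ exactly, and $O(1+\log(1/\epsilon)/\log T)$ blocks suffice for error $\epsilon\in(0,1)$.
\end{itemize}
Consequently, for $0\le\epsilon<1$, with $\log(1/0)=\infty$,
\[
\mathcal D(\tp_\kappa,w,\epsilon)=\Theta\Bigl(1+\min\Bigl\{R,\frac{\log(1/\epsilon)}{\log T}\Bigr\}\Bigr).
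\]
\end{thm}

In particular, a bounded number of blocks computes $\tp_\kappa$ exactly if and only if $wT/\kappa\ge T^{\Omega(1)}$.

In~\cite{GYZ}, softmax networks are obtained by fixing a hardmax network and letting $\lambda$ grow. The lower bounds apply to that procedure, and also to exact softmax representations.

\begin{coro}[Softmax Transformers]\label{cor:soft}
Let $f$, $L$ and $w$ satisfy the hypothesis of Theorem~\ref{thm:sort}(i) or Theorem~\ref{thm:select}(i). Let $\mathcal N_S^\lambda$ have $L$ blocks and width $w$.
\begin{itemize}
\item[(i)] For fixed weights and all sufficiently large $\lambda$, its error for $f$ exceeds $T^{-300L}$.
\item[(ii)] If $T$, $d$, $\lambda$ and the absolute values of all parameters are at most $\Lambda$, its error is at least $\Lambda^{-O(L^2)}$. In particular, the error is never zero.
\end{itemize}
\end{coro}

\begin{remark}
The lower bounds use at most five points of a cube of radius $T^{-O(L)}$. Rounding its center to a dyadic grid preserves ties. Thus error $T^{-O(L)}$ is already unavoidable on inputs with $O(L\log T)$ bits per token.
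\end{remark}

\begin{remark}
For widths below $\log T$, the lower bounds apply with $w=\lceil\log T\rceil$. The sorting construction works at every width above an absolute constant. At such a constant width, the depth of sorting lies between $\Omega(\log T/\log\log T)$ and $O(\log T)$.
\end{remark}

\section{A Switching Lemma for Hardmax Attention}\label{sec:switch}

We prove the lower bounds for a larger class of networks.

\begin{de}[Selector networks]
A \emph{selector} is a list of at most $2T$ scores $s_j(\y)=\langle\bm q(\y),\bm k_j(\y)\rangle$, where $\bm q$ and the $\bm k_j$ are affine maps into $\R^w$. Its \emph{outcome} at $\y$ is the set of maximizing indices. A \emph{selector layer} evaluates at most $2wT$ selectors and then applies to $\y$ an affine map, which may depend arbitrarily on their outcomes. A \emph{selector network} is a composition of such layers.
\end{de}

An attention layer has one selector for each head and query token. A feedforward layer has one for each neuron and token, whose scores are zero and the preactivation. So a Transformer with $L$ blocks and width $w$ is a selector network with $2L$ layers. The class also covers attention masks, other rules for breaking ties, and fully connected maxout layers with $2wT$ units of rank $2T$.

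If the first layers of a selector network are affine on a cube in $\R^T$, then on this cube the selectors of the next layer are selectors in the input $\x$. Our aim is to fix their outcomes while breaking few ties.

\begin{de}[Zooms]
Fix $S\subset[T]$ with $|S|=m$, an integer $K$, and $\eta\in(0,1]$. A vector $\z\in[-\frac12,\frac12]^T$ is \emph{clustered} if the following hold.
\begin{itemize}
\item[(C1)] After deleting at most $\eta m$ indices from $S$, the entries $z_i$ with $i\in S$ take at most $K$ values.
\item[(C2)] For some $a$, each of the sets $\{i\in S:z_i<a\}$ and $\{i\in S:z_i>a\}$ has at most $\frac m2-\frac m{8K}$ elements.
\end{itemize}
A \emph{zoom} of $Q(\x,\rho)$ is a subcube $Q(\x+\rho\z,T^{-74}\rho)$ with $\z$ clustered.
\end{de}

Call a selector \emph{flat} on a cube $Q$ if every difference $\Delta$ of two of its scores satisfies
\begin{equation}\label{eq:flat}
\|\nabla\Delta(\x)-\nabla\Delta(\y)\|_1\le T^{-60}\|\nabla\Delta(\x)\|_\infty\qquad(\x,\y\in Q).
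\end{equation}
Flatness passes to subcubes and is invariant under translation and dilation.

\begin{thm}[Switching Lemma]\label{thm:switch}
Fix $S$, $m$, $\eta$ as above and an odd integer $K$ with
\begin{equation}\label{eq:K}
\Bigl(\frac w\eta\Bigr)^{14}\frac Tm\le K\le\sqrt{\frac m{1000}}.
\end{equation}
Consider at most $2wT$ selectors on $\R^T$ and a cube $Q$.
\begin{itemize}
\item[(a)] There is a zoom of $Q$ on which all the selectors are flat.
\item[(b)] If they are all flat on $Q$, there is a zoom of $Q$ on which all their outcomes are constant.
\end{itemize}
\end{thm}

\paragraph{Proof Sketch.}
For (a), we color the inputs at random with $K$ colors and move each color class as a whole. For most selectors, these motions reach every direction that the query can see. This makes each gradient large relative to the corresponding Hessian. For each remaining selector we also move $w$ inputs individually.

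For (b), we first push a small random set of inputs up or down. Afterwards, whether a given score wins depends essentially on only $O(\eta^{-2}\log^2T)$ inputs. Two scores cannot both win, so the selector behaves like a shallow decision tree. Under a random coloring this tree rarely reads two inputs of the same color. When it does, we separate the relevant inputs from their classes.

\section{Conclusions}\label{sec:con}

We determined the depth of hardmax Transformers for sorting and for every order statistic, at all widths from $\log T$ to $T$. At subpolynomial width, bounded depth gives exactly those order statistics whose rank is within $T^{1-\Omega(1)}$ of an end of the list.

Two extensions remain open. First, the proof uses that a layer is affine once its outcomes are fixed. It does not cover layer normalization or arbitrary token-wise maps, and Corollary~\ref{cor:soft} does not exclude approximation by softmax networks whose weights grow as the error decreases. Second, our hard inputs depend on the network. It would be useful to know the optimal depth when the inputs arrive in random order.

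\begin{appendices}

\section{Proof of Theorem~\ref{thm:switch}}

Rescale so that $Q=[-1,1]^T$. There are at most $4T^3$ scores and at most $8T^4$ differences. We say that an event is \emph{likely} if its probability is $1-o(1)$ as $T\to\infty$.

If $\xi$ is uniform on an interval of length $\beta$ and $|a|\ge\alpha>0$, then for every $b$,
\begin{equation}\label{eq:ac}
\Pr\bigl(|a\xi+b|<\alpha\beta T^{-5}\bigr)\le2T^{-5}.
\end{equation}
We apply this after conditioning on all other variables, and take a union bound over the differences. We also use the grid
\[
a_c=\frac{2c-K-1}{4K}\in\Bigl(-\frac14,\frac14\Bigr),\qquad c\in[K],
\]
whose spacing is at least $1/(2T)$.

\subsection{Three Lemmas}

\begin{lem}\label{lem:cluster}
Give the indices in $[T]$ independent labels. The labels $0$ and $K+1$ each have probability $p\le\eta/100$, and the labels in $[K]$ are equally likely. Let $E\subset[T]$ and $\z\in[-\frac12,\frac12]^T$ be random. Suppose that $z_i<z_j$ whenever $i$ has a smaller label than $j$. Suppose also that, for each $c\in[K]$, the vector $\z$ is constant on the indices outside $E$ with label $c$, and
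\begin{equation}\label{eq:exc}
\mathbb E\,\#\{i\in E:\ i\text{ has label }c\}\le\frac{\eta m}{100K}.
\end{equation}
Then $\z$ is clustered with probability at least $1/2$.
\end{lem}

\prf
Delete from $S$ the set $E$ and the indices with labels $0$ and $K+1$. The expected number deleted is at most $3\eta m/100$. So (C1) fails with probability at most $0.03$.

Let $c^*=(K+1)/2$. The number of indices in $S$ with label below $c^*$ has mean at most $m/2-0.49m/K$ and variance at most $m/4$. It exceeds its mean by $m/(8K)$ with probability at most $16K^2/m\le0.016$. The same holds for labels above $c^*$. By \eqref{eq:exc}, more than $m/(8K)$ indices of $E$ have label $c^*$ with probability at most $0.08$. If none of these three events occurs, some index of $S\setminus E$ has label $c^*$, and (C2) holds with $a$ equal to its value.
\eop

The next lemma is a weighted form of the coding lemma of~\cite{PPZ}. A \emph{pattern with head $i$} prescribes a nonzero value for the $i$-th entry of a vector $\bm t\in\{-1,0,1\}^T$, and the value zero for at most $W-1$ other entries. Given a family of patterns, call $i$ \emph{pivotal} for $\bm t$ if $t_i=0$ and $\bm t$ has all the zeros prescribed by some pattern with head $i$.

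\begin{lem}\label{lem:code}
Let $\bm t$ have independent entries equal to $-1,0,1$ with probabilities $p,1-2p,p$. The probability that $\bm t$ matches no pattern and has at least $M$ pivotal indices is at most $(1+p)^{-M/W}$.
\end{lem}

\prf
Let $\mu$ be the law of $\bm t$. For an ordering $\pi$ of $[T]$, define a law $\nu_\pi$ by sampling the entries in that order, with one change. Whenever a nonzero value of $t_i$ would complete a pattern with head $i$, its probability $p$ is moved to the value $0$.

Fix $\bm t$ in the event of the lemma. None of its nonzero entries is ever excluded by this rule. For each pivotal index fix a witnessing pattern. Let $F_\pi$ count the pivotal indices that come last in their pattern. Then $\nu_\pi(\bm t)\ge(1+p)^{F_\pi}\mu(\bm t)$. For uniform $\pi$ we have $\mathbb EF_\pi\ge M/W$, so Jensen's inequality gives $\mathbb E_\pi\nu_\pi(\bm t)\ge(1+p)^{M/W}\mu(\bm t)$. Summing over $\bm t$ proves the claim.
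\eop

\begin{lem}\label{lem:tree}
Let $R_v$ be finitely many pairwise disjoint subsets of $[K]^Z$, where $Z$ is finite. Suppose that membership in $R_v$ depends only on a set $J_v$ of at most $M$ coordinates. For a uniformly random coloring in $[K]^Z$, put $E_0=J_v$ if the coloring lies in $R_v$ and repeats a color on $J_v$. Put $E_0=\emptyset$ if there is no such $v$. Then the expected number of elements of $E_0$ with any given color is at most $M^6/K^2$.
\end{lem}

\prf
We use the decision tree of~\cite{BI}. Repeat the following at most $M$ times. Choose the first $v$ such that $R_v$ is consistent with the colors read so far and $J_v$ has not been fully read. Read the rest of $J_v$.

Suppose that the coloring lies in $R_u$, and that $J_u$ has not been fully read at the start of a round. Then $u$ is eligible, so some $v$ is chosen. If $v\ne u$, the unread parts of $J_u$ and $J_v$ intersect, since otherwise we could complete the coloring to a point of $R_u\cap R_v$. So each round reads a new element of $J_u$, and all of $J_u$ is eventually read.

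Pad the sequence of colors read to length $M^2$ with fresh random colors. The result is uniform on $[K]^{M^2}$. It has a repetition with probability at most $M^4/K$. Conditional on a repetition, each entry is still uniform, by symmetry. The expectation is therefore at most $(M^4/K)(M^2/K)$.
\eop

\subsection{Proof of Part (a)}

Choose independent uniform colors $c_i\in[K]$, and let $\bm\chi_c$ be the indicator vector of color $c$.

\paragraph{Step 1: Most queries are controlled by the color classes.}
Fix a selector. If $\bm q$ is constant, its scores are affine and it is flat everywhere. Otherwise, let the columns of $U\in\R^{T\times v}$, $v\le w$, be an orthonormal basis of the row space of the linear part of $\bm q$. Let $\bu_i^\top$ be the rows of $U$, and put $\bar\bu=\sum_i\bu_i$. Then
\[
\Sigma:=\sum_cU^\top\bm\chi_c\bm\chi_c^\top U
=\Bigl(1-\frac1K\Bigr)I+\frac1K\bar\bu\bar\bu^\top+F,
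\]
where
\[
F=\sum_{i\ne j}\Bigl(\mathbf 1[c_i=c_j]-\frac1K\Bigr)\bu_i\bu_j^\top.
\]
The indicators for different unordered pairs are pairwise independent, and $\sum_i\|\bu_i\|^2=v$. So the expected squared Frobenius norm of $F$ is at most $2w^2/K$. Call the selector \emph{bad} if $\Sigma\succeq I/4$ fails. This requires $\|F\|\ge1/4$, and hence has probability at most $32w^2/K$.

Independently of the coloring, fix a set $P$ of $v$ rows of $U$ whose determinant has maximal absolute value. By Cramer's rule, every row is a combination of these rows with coefficients in $[-1,1]$. Hence
\[
I=\sum_{j\in[T]}\bu_j\bu_j^\top\preceq Tv\sum_{i\in P}\bu_i\bu_i^\top.
\]
Let $E$ be the union of the sets $P$ over all bad selectors. Badness is invariant under permutations of the colors. So the expected number of elements of $E$ with a given color is at most $2wT\cdot w\cdot32w^2/K^2$. By \eqref{eq:K}, this gives \eqref{eq:exc}.

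Let $B$ be the matrix with columns $\bm\chi_c$ for $c\in[K]$ and $\bm e_i$ for $i\in E$. It has at most $2T$ columns, and $\|B\|\le\sqrt{2T}$. For every selector, bad or not,
\begin{equation}\label{eq:span}
U^\top BB^\top U\succeq T^{-2}I.
\end{equation}

\paragraph{Step 2: Gradients dominate Hessians.}
Let $A$ be the constant Hessian of a difference $\Delta=\langle\bm q,\bm k_j-\bm k_{j'}\rangle$. We may assume $A\ne0$. Its quadratic form vanishes on $\ker U^\top$. By \eqref{eq:span}, each unit vector can be written as $\h=B\bm\alpha+\h'$, with $\|\bm\alpha\|\le T$ and $U^\top\h'=0$. Then $\|\h+\h'\|\le T^2$, and
\[
|\h^\top A\h|=|(\h+\h')^\top AB\bm\alpha|\le T^3\|AB\|.
\]
Since $A$ is symmetric, $\|A\|\le T^3\|AB\|$. So some entry of $AB$ has absolute value at least $T^{-5}\|A\|$.

Put $\z=(a_{c_i})_{i\in[T]}+B\bm\xi$, where the entries of $\bm\xi$ are independent and uniform on $[0,1/(8T)]$. By \eqref{eq:ac}, it is likely that
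\[
\|\nabla\Delta(\z)\|_\infty\ge T^{-12}\|A\|
\]
for all differences. On $Q(\z,T^{-74})$ the gradient varies by at most $2T^{-73}\|A\|$ in the $\ell^1$ norm. This gives \eqref{eq:flat}. By Lemma~\ref{lem:cluster} with $p=0$, the vector $\z$ is clustered with probability at least $1/2$. Hence some $\z$ has both properties.
\eop

\subsection{Proof of Part (b)}

In each selector, identify scores that are equal as polynomials. Delete any score that is smaller than another by a positive constant. It suffices to find a zoom on which, in each selector, one remaining score is strictly larger than all others.

The remaining differences are nonconstant, so by \eqref{eq:flat} their gradients at $\bm0$ are nonzero. Let $\Delta_{vu}$ be $s_v-s_u$ divided by the $\ell^\infty$ norm of this gradient. Let
\[
\ell_{vu}(\x)=b+\langle\bm g,\x\rangle
\]
be the affine Taylor polynomial of $\Delta_{vu}$ at $\bm0$. We call $\ell_{vu}$ a \emph{form}. We have
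\begin{equation}\label{eq:lin}
\|\bm g\|_\infty=1,\qquad \ell_{uv}=-\ell_{vu},\qquad|\Delta_{vu}-\ell_{vu}|\le T^{-60}\ \text{ on }Q.
\end{equation}
The \emph{support} of a form is $\{i:|g_i|\ge T^{-30}\}$. Its \emph{core} is the subset $\{i:|g_i|\ge T^{-20}\}$. Put
\[
p=\frac\eta{100},\qquad W=\Bigl\lceil\frac{3\ln T}p\Bigr\rceil,\qquad M=\Bigl\lceil\frac{10W\ln T}p\Bigr\rceil=O\Bigl(\frac{w^2}{\eta^2}\Bigr).
\]

\paragraph{Step 1: Every possible winner depends on few inputs.}
Draw $\bm t$ as in Lemma~\ref{lem:code}. Let $X_i$ be $t_i$ times an independent uniform number in $[\frac14,\frac12]$, and put $Z=\{i:t_i=0\}$. Call a form \emph{open} if its support lies in $Z$ and $|b|\le2T^{-29}$. Otherwise call it \emph{closed}.

A given set of more than $W$ indices lies in $Z$ with probability at most $T^{-6}$. So it is likely that all open forms have support of size at most $W$. It is also likely that
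\begin{equation}\label{eq:closed}
|\ell(X)|\ge T^{-36}\qquad\text{for every closed form }\ell.
\end{equation}
Indeed, if the support is not contained in $Z$, this follows from \eqref{eq:ac}. Otherwise $|b|>2T^{-29}$, while $|\langle\bm g,X\rangle|\le T^{-29}$.

Call a score $v$ a \emph{candidate} if $\ell_{vu}(X)>0$ for all closed forms $\ell_{vu}$. Let $J_v\subset Z$ be the union of the cores of the open forms $\ell_{vu}$. We claim that it is likely that
\begin{equation}\label{eq:junta}
|J_v|\le M\qquad\text{for every candidate }v.
\end{equation}

Fix $v$. Consider each form $\ell_{vu}$ with $|b|\le2T^{-29}$ and support of size at most $W$. For each $i$ in its core, introduce the pattern that sets $t_i=-\operatorname{sign}g_i$ and sets the rest of the support to zero. This family does not depend on $\bm t$. If $\bm t$ matches such a pattern, then $\ell_{vu}$ is closed and
\[
\ell_{vu}(X)\le3T^{-29}-T^{-20}/4<0,
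\]
so $v$ is not a candidate. If all open forms have support of size at most $W$, every element of $J_v$ is pivotal. Lemma~\ref{lem:code} now bounds the remaining probability of failure for $v$ by $(1+p)^{-M/W}\le T^{-5}$. A union bound proves the claim.

\paragraph{Step 2: Few inputs must leave their classes.}
Draw independent uniform variables
\[
c_i\in[K],\qquad\xi_i\in[0,T^{-10}],\qquad\zeta_c\in[0,1/(8T)]\qquad(i\in[T],\ c\in[K]).
\]
Put $Y_i=T^{-40}(a_{c_i}+\zeta_{c_i}+\xi_i)$ for $i\in Z$, and $Y_i=0$ otherwise.

Condition on $X$, $\bm\xi$ and $\bm\zeta$, and assume \eqref{eq:junta}. For a candidate $v$, let $R_v\subset[K]^Z$ be the set of colorings for which every open form $\ell_{vu}$ satisfies
\begin{equation}\label{eq:trunc}
\ell_{vu}(X)+\sum_{i\in\text{core}(\ell_{vu})}g_iY_i>0.
\end{equation}
Membership in $R_v$ depends only on $J_v$. If $u\ne v$ are candidates of one selector, antisymmetry forces $\ell_{vu}$ to be open, and then gives $R_u\cap R_v=\emptyset$.

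Apply Lemma~\ref{lem:tree} to each selector, and let $E$ be the union of the resulting sets $E_0$. If \eqref{eq:junta} fails, put $E=\emptyset$. The expected number of elements of $E$ with a given color is at most $2wTM^6/K^2$. Since $200wM^6/\eta=O((w/\eta)^{13})$, condition \eqref{eq:K} gives \eqref{eq:exc}.

Define $\z$ from $X+Y$ by replacing $\xi_i$ with $0$ for all $i\notin E$. Give $i$ the label $0$, $c_i$ or $K+1$ according as $t_i=-1$, $0$ or $1$. By Lemma~\ref{lem:cluster}, $\z$ is clustered with probability at least $1/2$.

\paragraph{Step 3: The winner has a margin at $\z$.}
It is likely that every open form $\ell$ satisfies
\begin{align}
|\ell(X+Y)|&\ge T^{-55},\label{eq:m1}\\
|\ell(X+Y)|&\ge T^{-47}\quad\text{if its core has no repeated color}.\label{eq:m2}
\end{align}
To see this, take $i$ with $|g_i|=1$. For \eqref{eq:m1}, apply \eqref{eq:ac} to $\xi_i$. For \eqref{eq:m2}, apply it to $\zeta_{c_i}$, whose coefficient has absolute value at least $T^{-40}(1-T^{-19})$.

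Fix an outcome in which $\z$ is clustered and all the likely events occur. For a given selector, let $v$ have maximal score at $X+Y$. By \eqref{eq:lin}, $\ell_{vu}(X+Y)\ge-T^{-60}$ for all $u\ne v$.

Suppose that $\ell_{vu}$ is closed. Its values at $X+Y$ and at $\z$ are within $T^{-39}$ of its value at $X$. Hence \eqref{eq:closed} gives $\ell_{vu}(X)\ge T^{-36}$ and $\ell_{vu}(\z)\ge T^{-37}$. In particular, $v$ is a candidate.

Suppose that $\ell_{vu}$ is open. Then \eqref{eq:m1} gives $\ell_{vu}(X+Y)\ge T^{-55}$. The left side of \eqref{eq:trunc} differs from this value by at most $T^{-59}$. Thus the coloring lies in $R_v$. There are two cases.
\begin{itemize}
\item If $J_v$ has a repeated color, then $J_v\subset E$. So $\z$ and $X+Y$ agree on the core and differ by at most $T^{-50}$ elsewhere. Hence $\ell_{vu}(\z)\ge T^{-55}-T^{-69}$.
\item Otherwise \eqref{eq:m2} applies, and $\ell_{vu}(\z)\ge T^{-47}-T^{-49}$.
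\end{itemize}
In all cases $\ell_{vu}(\z)\ge T^{-56}$. By \eqref{eq:lin}, throughout $Q(\z,T^{-74})$ we have
\[
\Delta_{vu}\ge T^{-56}-T^{-73}-T^{-60}>0\qquad(u\ne v).
\]
So $v$ is the unique winner on this zoom.
\eop

\section{Proofs of the Lower Bounds}

We prove Theorems~\ref{thm:sort}(i) and~\ref{thm:select}(i) for every selector network $\mathcal N$ with $2L$ layers. Applying parts (a) and (b) of Theorem~\ref{thm:switch} to each layer in turn makes $\mathcal N$ affine after $4L$ zooms. We may pass to any subcube between zooms. Let $\epsilon$ denote the error of $\mathcal N$.

\medskip\noindent{\bf Proof of Theorem~\ref{thm:sort}(i).}
Start from $[0,1]^T$. In every zoom take $S=[T]$ and $\eta=1/(8L)$, and let $K$ be the least odd integer that is at least $(8Lw)^{14}$. Since $L\le\log T\le w$ and $w^{121L}<T$, we have $K\le w^{30}$, and \eqref{eq:K} holds.

The final cube $Q(\x,\rho)$ has radius $\rho=T^{-296L}/2$. By (C1), at least $T/2$ entries of $\x$ take at most $K^{4L}\le w^{120L}<T/2$ values. So $x_i=x_j$ for some $i\ne j$. Put $\h=\rho(\bm e_i-\bm e_j)$. Since $\mathcal N$ is affine on the cube,
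\[
2\mathcal N(\x)=\mathcal N(\x+\h)+\mathcal N(\x-\h).
\]

We have $\sort(\x+\h)=\sort(\x-\h)$. The sum of the distances of its entries from $x_i$ exceeds the corresponding sum for $\sort(\x)$ by $2\rho$. So these two sorted vectors are at $\ell^\infty$ distance at least $2\rho/T$. Both are within $\epsilon$ of $\mathcal N(\x)$, which gives $\epsilon\ge\rho/T$ for sorting.

For $G$, the term $|x_i-x_j|$ and the convexity of the other terms give $G(\x+\h)+G(\x-\h)-2G(\x)\ge4\rho$. Hence $\epsilon\ge\rho$. In both cases $\epsilon>T^{-300L}$.
\eop

\noindent{\bf Proof of Theorem~\ref{thm:select}(i).}
We maintain a cube and a set $S$ of odd size $m$ with two properties. The center is constant on $S$, and on the cube $\tp_\kappa$ equals the median of the entries in $S$. Initially $m=2\kappa-1$, the center is $2/3$ on $S$ and $1/3$ elsewhere, and the radius is $1/8$.

Put $A=wT/m\ge w$, and suppose that $A^{30}\le T$. Take $\eta=1$ and let $K$ be the least odd integer that is at least $A^{14}$. Then \eqref{eq:K} holds, because $1000K^2\le A^{29}\le m$.

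After the zoom, let $\rho$ be the radius. Order $S$ by the entries of the new center, and put $e=\lfloor m/2-m/(8K)\rfloor$. By (C2), the middle $m-2e\ge m/(4K)$ entries are equal. Their indices form the new set $S$. Move the center down by $\rho/2$ in the lowest $e$ coordinates and up by $\rho/2$ in the highest $e$, and reduce the radius to $\rho/4$. Both properties hold on this subcube. The new value of $A$ is at most $4KA\le A^{16}$.

Initially $A\le wT/\kappa$, and the hypothesis gives $(wT/\kappa)^{30\cdot16^{4L}}\le T$. So all $4L$ steps can be made, and at the end $m\ge3$. The final cube $Q(\x,\rho)$ has $\rho=\frac18(T^{-74}/4)^{4L}$.

Partition $S$ into three sets $S_1,S_2,S_3$, each of size less than $m/2$. Consider
\[
f(\x+\rho\bm1_S)-\sum_{j=1}^3f(\x+\rho\bm1_{S_j})+2f(\x).
\]
This equals $\rho$ for $f=\tp_\kappa$, and it equals $0$ for $f=\mathcal N$. Hence $\epsilon\ge\rho/6>T^{-300L}$.
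\eop

\noindent{\bf Proof of Corollary~\ref{cor:soft}.}
(i) Fix an input at which $\mathcal N_H$ has error greater than $T^{-300L}$. By induction over the layers, the activations of $\mathcal N_S^\lambda$ at this input differ from those of $\mathcal N_H$ by an amount exponentially small in $\lambda$. Indeed, errors in the scores remain exponentially small after multiplication by $\lambda$. So tied maximal scores receive equal weights up to an exponentially small error, and all other scores receive exponentially small weights. Thus $\mathcal N_S^\lambda$ converges to $\mathcal N_H$ at this input.

(ii) Attention weights form probability vectors, so all activations are bounded by $\Lambda^{O(L)}$. On a ball of this radius, the first two derivatives of each attention layer are bounded by $\Lambda^{O(L)}$. Let $\x^*=\frac12\bm1$. Form $\widetilde{\mathcal N}$ by replacing each attention layer with its affine Taylor polynomial at the activations produced by $\x^*$.

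For $\h\in[0,1]^T$ and $0<\rho\le1/2$, the true activations at $\x^*+\rho\h$ are within $\rho\Lambda^{O(L^2)}$ of those at $\x^*$. Propagating the Taylor remainders through $\widetilde{\mathcal N}$ gives
\[
\|(\widetilde{\mathcal N}-\mathcal N_S^\lambda)(\x^*+\rho\h)\|_\infty\le B\rho^2,\qquad 1\le B\le\Lambda^{O(L^2)}.
\]
Each target satisfies $f(\x^*+\rho\h)=f(\x^*)+\rho f(\h)$. If $\mathcal N_S^\lambda$ has error $\epsilon$, the map
\[
\h\mapsto\bigl(\widetilde{\mathcal N}(\x^*+\rho\h)-f(\x^*)\bigr)/\rho
\]
is therefore a selector network with $2L$ layers and error at most $\epsilon/\rho+B\rho$. This must exceed $T^{-300L}$. Taking $\rho=T^{-300L}/(2B)$ gives $\epsilon\ge T^{-600L}/(4B)$.
\eop

\section{Proofs of the Upper Bounds}

\subsection{Basic Operations}

We use no auxiliary tokens. A \emph{register} is a coordinate of the token vector. A \emph{table} is a register filled by the positional embedding. Token $j$ always has the tables $1$, $j$, $j^2$, $1/j$, $1/j^2$ and $\omega_j$, where $\bm\omega=(1,-1,0,\dots,0)$. The gadgets below are of a standard kind; see~\cite{Cook}.

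\begin{lem}\label{lem:ops}
Any $O(w)$ independent operations from the following list can be performed at all tokens by $O(1)$ blocks of width $w$, using $O(w)$ registers.
\begin{itemize}
\item[(P1)] Compute an affine combination of registers, the sign of a register, or the product of a register with a $\{0,1\}$-valued register.
\item[(P2)] Given a real number $a$, read a register of the token $j\in[T]$ nearest to $a$. If two tokens are nearest, obtain their average.
\item[(P3)] Suppose that each token $j$ holds a label $g_j\in\{0,\dots,T\}$ and reals $\alpha_j,\beta_j$. Given an integer $a$ and a real $y$, decide whether the label $a$ occurs. If it does, obtain the average of a register over the tokens that maximize $\alpha_jy+\beta_j$ among those with label $a$.
\end{itemize}
\end{lem}

\prf
All registers are bounded on $[0,1]^T$. Let $\Gamma$ be sufficiently large in terms of these bounds. The identity $u=\ReLU(u)-\ReLU(-u)$ gives affine combinations and lets us clear registers for reuse. For $e\in\{0,1\}$,
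\[
eu=\ReLU(u-\Gamma(1-e))-\ReLU(-u-\Gamma(1-e)).
\]
A head with scores $u\omega_j$ and values $\omega_j$ returns the sign of $u$, including when $u=0$.

For (P2), use the scores $2aj-j^2$. For (P3), obtain $g_j^2$ by (P1) and (P2), and use the scores
\[
\Gamma\bigl(2(a+\tfrac14)g_j-g_j^2\bigr)+\alpha_jy+\beta_j.
\]
The first term selects the unique occurring label nearest to $a+\frac14$. Return this label as well, and compare it with $a$.

Each operation uses $O(1)$ neurons and $O(1)$ heads of size at most $3$. So $O(w)$ operations fit into $O(1)$ batches of width $w$.
\eop

We record some consequences, each costing $O(1)$ blocks.
\begin{itemize}
\item By (P2), we can round a half-integer $a\in[1,T]$ upward, by reading the index nearest to $a+\frac14$. For a fixed integer $n$, token $j$ obtains $\lceil j/n\rceil$ as the index nearest to $(j-\frac12)/n+\frac12$.
\item By (P3), we can broadcast, send values to pairwise distinct destinations, and take maxima over groups. We can also sum over groups whose common size is fixed in advance.
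\item We can compute prefix sums. Sum over the aligned intervals of each length $2^l$, and add the sums occurring in the binary decomposition of $[j]$. This takes $O(\log T)=O(w)$ operations and tables. Prefix sums of marks let us move all marked entries of an array to its beginning.
\end{itemize}
An array of length $O(T)$ occupies $O(1)$ registers, which we process separately and combine by (P1).

\subsection{Proof of Theorem~\ref{thm:sort}(ii)}

At level $l$, the tokens are divided into consecutive \emph{runs} of length $w^l$, the last possibly shorter. Each run is sorted. In a run $y_1\le y_2\le\cdots$, its $u$-th token stores
\[
y_u,\qquad u,\qquad P_u=y_1+\dots+y_u,\qquad\#\{j:y_j<y_u\},\qquad\#\{j:y_j\le y_u\}.
\]
We put $P_0=0$. Level $0$ is immediate. We show how to merge each batch of $w$ consecutive runs in $O(1)$ blocks.

\paragraph{Step 1: Ranking in one run.}
A token holding $y$ wants the numbers $n^<=\#\{j:y_j<y\}$ and $n^\le=\#\{j:y_j\le y\}$ for a given run. The increments of $uy-P_u$ are $y-y_u$. So its maximizers among $u\ge1$ form the integer interval
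\[
\bigl[\max(n^<,1),\ \max(n^\le,1)\bigr].
\]
Use (P3), with run numbers as labels, to find the midpoint of this interval. Round it upward to $u$, and read the data of the $u$-th token of the run.

If $n^<<n^\le$, then $n^<<u\le n^\le$. In this case $y_u=y$, and the stored counts are the desired ones. If $n^<=n^\le\ge1$, then $y_u<y$ and both counts equal $u$. If both counts are zero, then $y_u>y$. The sign of $y_u-y$ distinguishes the three cases.

\paragraph{Step 2: Merging.}
Each token performs Step 1 for all runs $h$ of its batch simultaneously. Missing runs contribute zero. For the $u$-th token of run $g$, put
\[
e_h=\begin{cases}n_h^\le,&h<g,\\ u,&h=g,\\ n_h^<,&h>g.\end{cases}
\]
Its position in the stable merge is $\sum_he_h$. Its new prefix sum is $\sum_hP^{(h)}_{e_h}$, which takes $w$ reads. Its new counts are $\sum_hn_h^<$ and $\sum_hn_h^\le$. The positions are distinct, so each token can send its data to the correct place.

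After $\lceil\log T/\log w\rceil$ levels, the input is sorted. Finally,
\[
G(\x)=\sum_{u=1}^T(2u-T-1)y_u=(T+1)P_T-2\sum_{u=1}^TP_u,
\]
which takes $O(1)$ further blocks. The general prefix sum operation was not used, so this construction only requires $w$ to exceed an absolute constant.
\eop

\subsection{Proof of Theorem~\ref{thm:select}(ii)}

We use the following standard fact, obtained by taking powers of constant-degree expanders~\cite{HLW}. There is an absolute constant $C_1\ge1$ such that, for every $N$ and $0<\gamma\le1/2$, there is a regular multigraph on $[N]$ of degree $D\le\gamma^{-C_1}$ whose normalized adjacency matrix has norm at most $\gamma$ on $\bm1^\perp$. If $\phi_u(B)$ is the fraction of the neighbors of $u$ that lie in $B\subset[N]$, it follows that
\begin{equation}\label{eq:exp}
\sum_{u\in[N]}\Bigl(\phi_u(B)-\frac{|B|}N\Bigr)^2\le\gamma^2|B|.
\end{equation}

\begin{lem}\label{lem:sel}
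Let $b=\lfloor\sqrt w\rfloor$. In an array of $n_0\le T$ numbers, with ties broken by index, the entry of any prescribed rank and its index can be found with width $w$, dimension $O(w)$, and
\[
O\Bigl(1+\log\frac{2\log T}{\log(bT/n_0)}\Bigr)
\]
blocks.
\end{lem}

\prf
Pad the array with small and large constants to an odd length $n\le3n_0$, so that the desired entry has rank $\mu=(n+1)/2$. An \emph{item} is a pair consisting of a value and its index. Items are compared lexicographically by (P1), and ranks are counted from below.

\paragraph{Local selection.}
Suppose that each of $N=O(T)$ cells has a fixed list of $D$ cells, where $D^2\le T$ and $ND^2=O(bT)$. In $O(1)$ blocks, every cell can take the $\lceil a\rceil$-th smallest entry of its list, where $a\in(0,D]$ is a broadcast value. To do so, assign $D^2$ tokens to each cell, one for each ordered pair in its list. This uses $O(b)$ registers and tables per token. Each token compares its pair, breaking ties by position in the list. Sums over groups of size $D$ give the ranks, and the entry whose rank lies in $[a,a+1)$ is sent to the cell.

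\paragraph{The invariant.}
For an integer $1\le g\le n$, put $A=bT/g$. A \emph{$g$-classification} labels each item low, middle or high. With at most $g/A$ exceptions in total, we require that low items have rank less than $\mu-g$, high items have rank greater than $\mu+g$, and middle items have rank in $[\mu-2g,\mu+2g]$. Initially $g=n$ and all items are middle. Let $n_-$ be the number of low items, which we can compute.

If $g\le\sqrt T/5$, then $g/A<1$, so there are no exceptions. There are at most $5g\le\sqrt T$ middle items. Move them to an array of length $5g$, padded with larger dummies. One local selection with $a=\mu-n_-$ gives the answer.

Otherwise $b/3\le A\le5T$. Put $c=1/(8C_1)$ and $g'=\lceil gA^{-c}\rceil$. Since $T$, and hence $A$, is large,
\[
4g/A\le g'\le2gA^{-c}\le g/10.
\]
We construct a $g'$-classification in $O(1)$ blocks.

\paragraph{Finding pivots.}
Move copies of the middle items to an array of length $N=6g$, padded with dummies larger than all items. Take an expander on $[N]$ with $\gamma=A^{-2c}$. Its degree satisfies $D^2\le A^{1/2}$, so local selection over its neighborhoods is available.

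Fix $s\in\{\mu-2g',\mu+g'\}$. Call an entry \emph{good} if it is an item whose rank lies in $(s,s+g']$, and \emph{bad} otherwise. For $j\in\{s,s+g'\}$, let $B_j$ be the set of cells holding items of rank at most $j$. Since $|j-\mu|\le g$, the invariant gives
\[
\bigl||B_j|-(j-n_-)\bigr|\le g/A\le g'/4.
\]
Put $\alpha=(s+g'/2-n_-)/N$. Then
\[
\frac{|B_s|}N\le\alpha-\frac{A^{-c}}{24},\qquad\frac{|B_{s+g'}|}N\ge\alpha+\frac{A^{-c}}{24}.
\]
In particular $0<\alpha<1$. Let each cell take the $\lceil\alpha D\rceil$-th smallest entry among its neighbors. The result at $u$ is bad only if $\phi_u(B_s)\ge\alpha$ or $\phi_u(B_{s+g'})<\alpha$. By \eqref{eq:exp}, the fraction of bad cells is at most $1152A^{-2c}\le1/4$.

Next let each cell take the $\lceil D/2\rceil$-th smallest entry among its neighbors. The result is bad only if at least half of the neighbors were bad. By \eqref{eq:exp}, this multiplies the number of bad cells by at most $16\gamma^2\le A^{-c}$. After $\lceil4/c\rceil$ repetitions, the bad fraction is at most $A^{-4}$.

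\paragraph{Reclassifying.}
The two values of $s$ give an array of lower pivots and an array of upper pivots. The $i$-th of the $n$ items reads both arrays at the cell congruent to $i$ modulo $N$. It becomes low if it is below its lower pivot. Otherwise it becomes high if it is above its upper pivot, and middle if not.

An item with two good pivots meets the requirements for $g'$. The number of other items is at most
\[
2A^{-4}N\lceil n/N\rceil\le42TA^{-4}\le bTA^{-2-2c}\le\frac{(g')^2}{bT}.
\]
This is the number of exceptions allowed in a $g'$-classification.

Each round replaces $A$ by at least $A^{1+c}/2\ge A^{1+c/2}$. Initially $A\ge bT/(3n_0)$, and a further round is made only if $A\le5T$. This gives the stated depth. There are $O(\log\log T)$ rounds with $O(b)$ tables each, so the dimension is $O(w)$.
\eop

\noindent{\bf Exact selection.}
If $\kappa>T/2$, apply Lemma~\ref{lem:sel} directly. Otherwise split the input into groups of size $s=\lceil\sqrt{T/\kappa}\,\rceil\le T/\kappa$, the last possibly smaller. There are at least $\kappa$ groups. Compute their maxima, and use Lemma~\ref{lem:sel} to mark the $\kappa$ groups with the largest maxima.

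The marked groups contain $\kappa$ entries that are at least as large as every unmarked entry. So their union has the same $\kappa$-th largest value as the input. Move this union to an array of length $\kappa s\le T$, padded with small constants, and apply the lemma again. Both arrays have length $n_0\le2\sqrt{\kappa T}$. Hence $bT/n_0\ge(wT/\kappa)^{1/3}$, and the depth is $O(1+R)$.

\medskip\noindent{\bf Approximate selection.}
Maintain an interval $[u,u+\delta]$ containing $\tp_\kappa(\x)$, initially $[0,1]$. Here $u$ is stored in a register and $\delta$ is a fixed constant in each round. Token $j$ computes its \emph{bucket}, the integer in $[T]$ nearest to $\frac12+T(x_j-u)/\delta$, with ties rounded upward. The bucket is nondecreasing in $x_j$. So if $a$ is the $\kappa$-th largest bucket, counted with multiplicity, then
\[
\tp_\kappa(\x)\in[u+(a-1)\delta/T,\ u+a\delta/T].
\]

To find $a$, use (P3) to mark the token of largest index in each bucket. Token $i$ then either learns that bucket $i$ is empty, or obtains the average $y$ of the marks in it. The size of the bucket is $1/y$. A head with scores $2y/j-1/j^2$ and values $j$ returns this size. Prefix sums of the sizes identify $a$, which is then broadcast.

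Thus $O(1)$ blocks divide $\delta$ by $T$. After $\lceil\log(1/\epsilon)/\log T\rceil$ rounds, output $u$.
\eop

\end{appendices}

\end{document}
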